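# Secure Computing with a Public Helper: The Ciphertext Cost of Rate-Optimal Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract**

An encoder sends an encrypted source to a public helper. The helper holds a second source but not the key, and must enable a decoder to recover a symbolwise function of the two sources. We ask how long the ciphertext and the key must be when the helper transmits at the least possible rate. No structure is imposed on the code.

Our main result concerns the sum over an arbitrary finite abelian group, a strictly positive source distribution, and a helper that may learn nothing. The least ciphertext rate and the least key rate both equal the single-letter rate of the best group codes, including the penalty caused by subgroups. The converse extracts a subgroup from an arbitrary code, using a random walk on keys and ciphertexts and the entropic polynomial Freiman–Ruzsa theorem.

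For groups of squarefree exponent we find the zero-leakage region at all helper rates and for all sources. For functions that permute a uniform, independent helper source, without decoder side information, we find the full tradeoff between ciphertext, key and leakage at the least helper rate. Zero leakage then costs the logarithm of the order of a permutation group.

## I. INTRODUCTION

An intermediate node is most useful when it processes data, and safest when it cannot read them. Kittichokechai, Chia, Oechtering, Skoglund and Weissman [1] studied this conflict for a curious helper placed between an encoder and a decoder. Their coding schemes show its two extremes. In their setting (B), the end nodes encrypt with a shared key and the helper only forwards. In their setting (D), the helper uses its own observation to shorten the message, but it first decodes what it has received.

This paper is about the case in between, in which the helper processes a message that it cannot read. We use the cascade network of [1] with two changes. The key is explicit, and the decoder wants a function of the encoder's source and the helper's source.

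The helper can always forward the ciphertext and append its own data, but this wastes the second link. To reduce that link to the entropy of the function, the helper must evaluate the function on encrypted data. The known way to do so is to encrypt with a group that is compatible with the function, and this may inflate the ciphertext. For the two classes of functions studied here, we show that no code of any kind avoids the inflation.

### A. Overview of Problem Setting and Contribution

The encoder observes $X^n$, the helper observes $Z^n$, and the decoder observes $Y^n$ and wants $F_i=f(X_i,Z_i)$. The links into and out of the helper have rates $R_1$ and $R_2$, and the key has rate $R_K$. The helper is called *blind* if its leakage rate is $I(X;Z)$, the value caused by $Z^n$ alone. Every code has $R_2\ge H(F|Y)$, which we call the *least output rate*.

*1) Sums with a Blind Helper:* Let $F=X+Z$ in a finite abelian group $G$, and let $P_{XYZ}$ be strictly positive. Theorem 1 shows that a blind helper can work at the least output rate if and only if $R_1$ and $R_K$ are at least a single-letter quantity $r_G(F|Y)$. For $G=\mathbb Z_{p^k}$,

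$$r_G(F|Y)=\max_{1\le j\le k}\ \frac kj\,H(F\mid F\bmod p^{k-j},\,Y).$$

The terms with $j<k$ are familiar as a weakness of group codes. Here they bind all codes. When the exponent of $G$ is squarefree they play no role, and Theorem 2 gives the blind region for all output rates and all sources.

*2) Permutations with a Partly Informed Helper:* Let each $f_x=f(x,\cdot)$ permute $\{1,\dots,q\}$. Let $Z$ be uniform and independent of $X$, and let $Y$ be constant. Theorem 3 gives the whole tradeoff between ciphertext, key and leakage at the least output rate. A blind helper needs $R_1=\log|\Pi|$, where $\Pi$ is the group generated by the maps $f_xf_{x'}^{-1}$. This can be $\log q!$ bits per symbol for a *ternary* source $X$.

| function | sources | leakage | output rate | result |
|---|---|---|---|---|
| sum, any finite abelian group | strictly positive | blind | least | Theorem 1 |
| sum, squarefree exponent | arbitrary | blind | any | Theorem 2 |
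| permutations $f_x$ | $Z$ uniform and independent of $X$, no $Y$ | any | least | Theorem 3 |

TABLE I. The cases solved in this paper.

### B. Related Work

Secure source coding with common side information or a key at the two ends is studied in [1]–[3]. There the decoder reconstructs the encoder's source. Cuff, Su and El Gamal [4] solved lossless function computation in the cascade when there is no secrecy constraint.

Körner and Marton [5] introduced linear codes for distributed sums, and Ahlswede and Han [6] combined them with quantization. Our scheme for Theorem 2 is an encrypted, one-sided version of that combination. For recent work on the binary Körner–Marton problem, see [7].

Over groups that are not vector spaces, subgroup terms appear in the achievable rates of Krithivasan and Pradhan [8] and of Sahebi and Pradhan [10]. They also appear in the group-code capacity determined by Como and Fagnani [9]. Our Lemma 2 is a source coding form of that capacity, and we do not claim it as new. These results describe a restricted class of codes. The contribution of Theorem 1 is a converse without any such restriction.

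The closest converses that we know come from three-party secure computation. Data, Dey, Mishra and Prabhakaran [11] and Data, Prabhakaran and Prabhakaran [12] use masked linear syndromes to add two sources. They prove that the rate $H(F)$ is optimal for doubly symmetric binary inputs and for independent full-support inputs over a finite field. With zero error and perfect privacy, addition in a group costs $\log|G|$ [12]. None of these bounds contains subgroup terms. Masking by random group elements, which achieves Theorem 3, is classical; see [13].

Our main converse uses the theorem of Gowers, Green, Manners and Tao [14] and Marton's transportation inequality [15]. It also borrows conditionally independent copies from [16], entropy increments along a random walk from [17], and the tensorization of Brascamp–Lieb type inequalities from [18]. The group configuration of model theory [19] served as an analogy, but no result about it is used.

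### C. Organization

Section II defines the problem. Section III treats sums and Section IV treats permutations. Achievability is proved in the text, and the converses are in the appendices.

*Notation:* Logarithms are to base 2. For a subgroup $G'$, the symbol $F+G'$ denotes the coset of $F$. We write $G[m]=\{g\in G:mg=0\}$ and $Y^{n\setminus i}=(Y^{i-1},Y_{i+1}^n)$. Typicality is as in [20].

## II. PROBLEM SETTING

Let $(X^n,Y^n,Z^n)$ be i.i.d. according to $P_{XYZ}$ on finite alphabets, and let $F_i=f(X_i,Z_i)$.

*Definition 1:* A code of length $n$ consists of:

- a finitely valued key $K$, independent of the sources;
- a stochastic encoder $p(w_1|x^n,k)$ with output in a finite set $\mathcal W_1$;
- a stochastic helper $p(w_2|w_1,z^n)$ with output in a finite set $\mathcal W_2$;
- a decoder that computes $\hat F^n$ from $(W_2,K,Y^n)$.

*Definition 2:* A tuple $(R_1,R_2,R_K,\triangle)\in\mathbb R_+^4$ is *achievable* if, for every $\delta>0$ and all large $n$, some code satisfies

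$$\tfrac1n\log|\mathcal W_i|\le R_i+\delta\quad(i=1,2),\qquad \tfrac1nH(K)\le R_K+\delta,$$

$$\Pr(\hat F^n\ne F^n)\le\delta,\qquad \tfrac1nI(X^n;W_1,Z^n)\le\triangle+\delta.$$

In each converse we fix a sequence of codes with $\delta\to0$. Fixing the helper's private randomness at its best value does not change the leakage, so we may write $W_2=h(W_1,Z^n)$. Fano's inequality gives

$$H(F^n|K,W_2,Y^n)=o(n).\tag{1}$$

Since the key is independent of the sources, it follows that

$$0\le H(W_2|K,Y^n,F^n)\le n\big(R_2-H(F|Y)\big)+o(n).\tag{2}$$

Hence $R_2\ge H(F|Y)$. Without secrecy, two Slepian–Wolf codes achieve $(R_1,R_2)=(H(X|Z),H(F|Y))$.

*Lemma 1:* If $P_{XYZ}$ is strictly positive, $R_2=H(F|Y)$ and $\triangle=I(X;Z)$, then

$$I(X^n;W_1)=o(n),\qquad H(W_2|K,F^n)=o(n).\tag{3}$$

*Proof:* See Appendix A. ∎

## III. SECURE SUMMATION WITH A BLIND HELPER

In this section $X$ and $Z$ take values in a finite abelian group $G$, and $F=X+Z$.

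### A. Arbitrary Abelian Groups at the Least Output Rate

Let $(p,s)$ range over the pairs with $p$ prime, $s\ge1$, and $p^s$ dividing the exponent of $G$. For an integer vector $l=(l_{p,s})$ with $0\le l_{p,s}\le s$, put

$$G_l=\sum_{p,s}p^{\,s-l_{p,s}}\,G[p^s],\qquad I_l=\log|G_l|-H(F|F+G_l,Y).$$

Define the *group-code rate* by the linear program

$$r_G(F|Y)=\log|G|-\max\Big\{\sum_{p,s}s\,w_{p,s}\ :\ w\ge0,\ \ \sum_{p,s}l_{p,s}w_{p,s}\le I_l\ \text{ for all }l\Big\}.\tag{4}$$

*Theorem 1 (abelian sums):* Let $P_{XYZ}$ be strictly positive. The tuple $(R_1,H(F|Y),R_K,I(X;Z))$ is achievable if and only if

$$\min\{R_1,R_K\}\ge r_G(F|Y).$$

*Remark 1:* The converse allows a leakage of $o(n)$ bits beyond $nI(X;Z)$ and an excess of $o(n)$ bits on the second link. In the achievable scheme, $W_1$ is exactly independent of the sources. Weak and perfect secrecy therefore have the same cost.

The following lemma, essentially from [9], explains the name of $r_G$.

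*Lemma 2 (group codes):* Let $r=r_G(F|Y)$, for an arbitrary $P_{FY}$.

(a) Let $\epsilon>0$ and take a small enough typicality parameter. Suppose that $(F^n,Y^n)$ is jointly typical with probability tending to one. Then there are subgroups $\mathcal C\le G^n$ of index at most $2^{n(r+\epsilon)}$ such that, with probability tending to one, $F^n$ is the only member of $F^n+\mathcal C$ that is jointly typical with $Y^n$.

(b) If $(F^n,Y^n)$ is i.i.d. and $H(F^n|F^n+\mathcal C,Y^n)\le n\kappa$, then $\log|\mathcal C|\le n(\log|G|-r+c\kappa)$, where $c$ depends only on $G$.

*Proof:* See Appendix B. ∎

*Proof of Theorem 1:*

*Achievability:* Take $\mathcal C$ from Lemma 2(a), and write $[x]$ for the coset $x+\mathcal C$. Let $K$ be uniform on $G^n/\mathcal C$. The encoder sends $W_1=K+[X^n]$, which is independent of the sources.

The helper computes $W_1+[Z^n]=K+[F^n]$ and sends a random bin index of this value at rate $H(F|Y)+\epsilon$. The decoder has at most $2^{n(H(F|Y)+\epsilon/2)}$ candidates $K+[f^n]$ with $f^n$ jointly typical with $Y^n$. With high probability it therefore recovers $[F^n]$, and then $F^n$.

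The converse is in Appendix D. ∎

*Corollary 1:* For $G=\mathbb Z_{p^k}$,

$$r_G(F|Y)=\max_{1\le j\le k}\frac kj\,H(F|F\bmod p^{k-j},Y).$$

If the exponent of $G$ is squarefree, then $r_G(F|Y)=H(F|Y)$.

*Proof:* In the cyclic case $G_l=p^{k-j}G$, where $j=\max_sl_{p,s}$. The constraints in (4) reduce to

$$\sum_s\min(s,j)\,w_{p,s}\le j\log p-H(F|F\bmod p^{k-j},Y),\qquad 1\le j\le k.$$

Since $s\le(k/j)\min(s,j)$, it is optimal to use $w_{p,k}$ alone. This gives the formula.

In the squarefree case, write $G=\bigoplus_pG[p]$ and $F=(F_p)_p$. The weights $w_{p,1}=\log|G[p]|-H(F_p|F_{<p},Y)$ are feasible by the chain rule. They meet the constraint with $G_l=G$ with equality. ∎

*Example 1:* Let $G=\mathbb Z_4$ and let $Y$ be constant. Let $Z$ be uniform, and let $F$ be independent of $Z$ with pmf $(0.45,0.05,0.45,0.05)$.

Without secrecy, both links can run at $H(F)\approx1.469$ bits. If the helper is blind and $R_2=H(F)$, then $R_1\ge2H(F|F\bmod2)=2$ bits. The ciphertext cannot be compressed at all. With the same pmf on $\mathbb Z_2^2$, a blind helper works with both links at $H(F)$.

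### B. Groups of Squarefree Exponent at All Output Rates

This class contains the additive group of every finite field.

*Theorem 2 (squarefree exponent):* Let $G$ have squarefree exponent, and let $P_{XYZ}$ be arbitrary. The tuple $(R_1,R_2,R_K,I(X;Z))$ is achievable if and only if

$$\min\{R_1,R_K\}\ge H(F|V,Y),\qquad R_2\ge I(Z;V|Y)+H(F|V,Y)$$

for some $V$ such that $V-Z-(X,Y)$ is a Markov chain and $|\mathcal V|\le|G|+1$.

*Remark 2:* The choice $V=Z$ forwards the ciphertext and appends the helper's source. A constant $V$ evaluates the sum entirely under encryption. Between these extremes, a description sent in the clear shortens the ciphertext that is needed.

*Proof of Theorem 2:*

*Achievability:* The helper conveys a codeword $V^n$ by Wyner–Ziv coding at rate $I(Z;V|Y)+\epsilon$. With high probability $(F^n,V^n,Y^n)$ is jointly typical [20]. Apply Lemma 2(a) and Corollary 1 with side information $(V,Y)$. The encoder sends $K+[X^n]$, and the helper sends $K+[F^n]$ together with the Wyner–Ziv index.

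The converse is in Appendix E. ∎

## IV. SECURE EVALUATION OF PERMUTATIONS

Let $Z$ be uniform on $\{1,\dots,q\}$ and independent of $X$. Let $Y$ be constant and $P_X$ strictly positive. Suppose that every $f_x=f(x,\cdot)$ belongs to the symmetric group $S_q$. This includes every Latin square. The least output rate is $\log q$.

*Theorem 3 (permutations):* The tuple $(R_1,\log q,R_K,\triangle)$ is achievable if and only if

$$R_1\ge H(\Sigma f_X|Q),\qquad R_K\ge H(\Sigma|Q),\qquad \triangle\ge H(\Sigma f_X|Q)-H(\Sigma|Q)$$

for some pair $(Q,\Sigma)$ independent of $X$, with $\Sigma\in S_q$ and $|\mathcal Q|\le3$.

*Remark 3:* The leakage is the entropy gained in one step of a random walk on $S_q$. The tradeoff between cooperation and secrecy is thus an entropic isoperimetric profile of that walk.

*Proof of Theorem 3:*

*Achievability:* Time-share according to $Q$. The key consists of independent permutations $\Sigma_i$. The encoder compresses $(\Sigma_if_{X_i})_{i\le n}$ with a lossless source code. The helper outputs $\Sigma_if_{X_i}(Z_i)$, and the decoder applies $\Sigma_i^{-1}$. The leakage rate is at most $I(X;\Sigma f_X|Q)=H(\Sigma f_X|Q)-H(\Sigma|Q)$.

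The converse is in Appendix F. ∎

*Corollary 2:* Let $\Pi$ be the group generated by all the maps $f_xf_{x'}^{-1}$. The tuple $(R_1,\log q,R_K,0)$ is achievable if and only if $\min\{R_1,R_K\}\ge\log|\Pi|$.

*Proof:* At zero leakage, for each value of $Q$, the law of $\Sigma f_x$ does not depend on $x$. The law of $\Sigma$ is then invariant under right multiplication by $\Pi$, so $H(\Sigma|Q)\ge\log|\Pi|$. Taking $\Sigma$ uniform on $\Pi$ gives equality for both rates. ∎

*Example 2:* Let $q\ge3$ and let $X$ be ternary. Let the three maps be the identity, the transposition $(1\,2)$ and the cycle $(1\,2\cdots q)$. Then $\Pi=S_q$.

A blind helper that forwards and appends achieves $(R_1,R_2)=(\log3,\ \log q+\log3)$. Removing the extra $\log3$ bits from the second link raises the necessary ciphertext rate to $\log q!$, whatever code is used.

## V. CONCLUSION

We have determined what it costs a public helper to evaluate abelian sums and permutations on encrypted data at the least output rate, under the source assumptions of Table I. In both cases, arbitrary codes do no better than masking with a group.

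Three problems remain open here: larger output rates for groups such as $\mathbb Z_4$, positive leakage for sums of general sources, and non-abelian groups with a non-uniform helper source. The lossy problems left open in [1] are not addressed.

## APPENDIX A
## PROOF OF LEMMA 1

Let $(A_i,B_i,C_i)$ be i.i.d., and let $\xi-(A^n,C^n)-B^n$ be a Markov chain. Suppose that $P(b|a,c)\ge\lambda\,q(b)$ for some pmf $q$ and some $\lambda>0$.

Given $C^n$, the sequence $B^n$ can be simulated from a copy of $A^n$ in which each symbol is erased with probability $\lambda$. The $A_i$ are independent given $C^n$. So any fixed set $S$ of unerased positions satisfies

$$I(\xi;A_S|C^n)\le\sum_{i\in S}I(\xi;A_i|A^{i-1},C^n).$$

Averaging over $S$ gives $I(\xi;B^n|C^n)\le(1-\lambda)I(\xi;A^n|C^n)$.

With $\xi=W_1$, $A=X$, $B=Z$ and $C$ constant, this gives

$$\lambda I(X^n;W_1)\le I(X^n;W_1|Z^n)=o(n).$$

With $\xi=(K,W_2)$, $A=(X,Z)$, $B=Y$ and $C=F$, it gives $I(W_2;Y^n|K,F^n)\le(1-\lambda)H(W_2|K,F^n)$. Hence $\lambda H(W_2|K,F^n)\le H(W_2|K,F^n,Y^n)$, which is $o(n)$ by (2). ∎

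## APPENDIX B
## PROOF OF LEMMA 2

(a) Let $w$ attain the maximum in (4), and let $\eta>0$ be small. Put

$$\mathcal A=\bigoplus_{p,s}\mathbb Z_{p^s}^{k_{p,s}},\qquad k_{p,s}=\lfloor n(1-\eta)w_{p,s}/\log p\rfloor.$$

Define a random homomorphism $\varphi:\mathcal A\to G^n$ by sending each generator of order $p^s$ to an independent uniform element of $G[p^s]^n$.

Say that $a\in\mathcal A$ has class $l$ if its $(p,s)$-component has order $p^{l_{p,s}}$ for all $(p,s)$. Then $\varphi(a)$ is uniform on $G_l^n$. Class $l$ has at most $2^{n(1-\eta)\sum l_{p,s}w_{p,s}}$ members. If it contains a nonzero element, then $0<\sum l_{p,s}w_{p,s}\le I_l$.

For typical $(f^n,y^n)$, the pair $(f^n+\varphi(a),y^n)$ is typical with probability at most $2^{-n(I_l-\delta)}$. Here $\delta$ vanishes with the typicality parameter. By the union bound, some $\varphi$ has the following property with probability tending to one: $(F^n,Y^n)$ is typical, and no $a\ne0$ makes $(F^n+\varphi(a),Y^n)$ typical. Such a $\varphi$ is injective. Take $\mathcal C=\varphi(\mathcal A)$.

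(b) Write $\mathcal C\cong\bigoplus\mathbb Z_{p^s}^{k_{p,s}}$ and put $w_{p,s}=(k_{p,s}\log p)/n$. The subgroup $\mathcal C_l$ corresponding to $\bigoplus p^{s-l_{p,s}}\mathbb Z_{p^s}^{k_{p,s}}$ lies in $G_l^n$. Therefore

$$n\kappa\ge H(F^n|F^n+\mathcal C_l,Y^n)\ge nH(F|F+G_l,Y)-\log\big(|G_l|^n/|\mathcal C_l|\big).$$

This says that $\sum l_{p,s}w_{p,s}\le I_l+\kappa$. So the weights $\max(w_{p,s}-\kappa,0)$ are feasible in (4). The claim follows with $c=\sum_{p,s}s$. ∎

## APPENDIX C
## FOUR AUXILIARY LEMMAS

*Lemma 3 (decoupling):* Let $(A_i,B_i)$ be i.i.d. on fixed finite alphabets, and suppose that $I(\xi;B^n|A^n)\le n\epsilon$. On an extended probability space there is $\tilde B^n$ with the following properties:

- $(A^n,\tilde B^n)$ has the law of $(A^n,B^n)$;
- $\xi-A^n-\tilde B^n$ is a Markov chain;
- the list of the positions where $\tilde B_i\ne B_i$, together with both values there, has entropy at most $n\psi(\epsilon)$, where $\psi(\epsilon)\to0$ as $\epsilon\to0$.

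*Proof:* Marton's inequality [15] couples any law $\nu$ with any product law $\mu$ on $n$ letters so that the expected Hamming distance is at most $\sqrt{nD(\nu\|\mu)}$. Apply it for each value of $(\xi,A^n)$. By Jensen's inequality, the expected fraction of disagreements is at most $\sqrt\epsilon$. The entropy bound follows by subadditivity. ∎

*Lemma 4 (two views):* Let $\mu$ be a strictly positive pmf on a finite set $\mathcal S$. Let $\phi_0,\phi_1,\phi_2$ be maps on $\mathcal S$, where $\phi_0$ is a function of $\phi_1$ and also of $\phi_2$. Suppose that any two points with the same value of $\phi_0$ are joined by a sequence of moves, each of which preserves $\phi_1$ or $\phi_2$.

For every $\epsilon>0$ there is a constant $c$ such that, for all $n$ and all finitely valued $\xi$, $\zeta$ and $S\in\mathcal S^n$,

$$I(\xi;S|\zeta,\phi_0S)\le n\epsilon+c\Big[\sum_{j=1,2}I(\xi;S|\zeta,\phi_jS)+2D(P_{S|\zeta}\|\mu^n|P_\zeta)\Big].$$

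The maps act coordinatewise.

*Proof:* For a law $\nu$ on $\mathcal S^n$, put

$$D_j(\nu)=D(\nu\|\mu^n)-D(\phi_j\nu\|\phi_j\mu^n)\ge0.$$

Let $n=1$. If $D_1=D_2=0$, then $\nu/\mu$ is a function of $\phi_1$ and also of $\phi_2$. It is therefore a function of $\phi_0$, and $D_0=0$. By continuity and compactness, $D_0\le\epsilon+c(D_1+D_2)$ for some $c$.

For general $n$, each $D_j(\nu)$ is the average of $D_j$ over the conditional laws given $\phi_0S$. We may thus assume that $\phi_0S$ is constant. Let $\nu_i$ be the law of $S_i$ given $S^{i-1}$. The chain rule gives $D_0(\nu)=\sum_iE\,D_0(\nu_i)$. The chain rule and convexity give $D_j(\nu)\ge\sum_iE\,D_j(\nu_i)$. Hence $D_0\le n\epsilon+c(D_1+D_2)$.

Apply this to $\nu=P_{S|\xi,\zeta}$ and average. The average of $D_j$ equals $I(\xi;S|\zeta,\phi_jS)$ plus a term between $0$ and $D(P_{S|\zeta}\|\mu^n|P_\zeta)$. ∎

The next lemma says that the values of $h(W,\cdot)$ at many biased points nearly determine its value at an unbiased point. Fix $\alpha\in(0,1)$ and a strictly positive channel $\Gamma(z|x,\theta)$, $\theta\in\{0,1\}$. Suppose that its average over $\theta\sim\mathrm{Bern}(\alpha)$ is $P(z|x)$.

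*Lemma 5 (propagation):* For every $\rho$ there is a function $\varepsilon(m)\to0$ with the following property. Let $(X,W)$ be arbitrary, with $X\in G^n$ and $\log|\mathcal W|\le n\rho$. Let $\Theta\sim\mathrm{Bern}(\alpha)^n$ be independent of $(X,W)$. Given $(X,W,\Theta)$, draw $Z_1,\dots,Z_m\sim\Gamma^n(\cdot|X,\Theta)$ and $Z\sim P^n(\cdot|X)$ independently. Then, for every map $h$,

$$H\big(h(W,Z)\mid Z,\mathcal B\big)\le n\varepsilon(m),\qquad \mathcal B=\big(X,\Theta,(Z_j,h(W,Z_j))_{j\le m}\big).$$

*Proof:* Since $\Gamma>0$, we can write $\Gamma=\Gamma_{\lambda_0}$ for some $\lambda_0\in(0,1)$, where

$$\Gamma_\lambda=\lambda\Gamma^*+(1-\lambda)P$$

and $\Gamma^*$ is a channel whose average over $\theta$ is again $P$. Let $ne_\lambda(m)$ be the entropy in the statement when $Z$ is drawn from $\Gamma_\lambda^n(\cdot|X,\Theta)$ instead. We must bound $e_0(m)$.

Consider $k+1$ exchangeable points. The $k+1$ values of $h(W,\cdot)$ at these points have conditional entropy at most $n\rho$, given the points. By the chain rule and symmetry, one value has entropy at most $n\rho/(k+1)$, given the points and the other $k$ values. This remains true under conditioning that preserves exchangeability. In particular, $e_{\lambda_0}(m)\le\rho/(m+1)$.

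Let $0<\lambda\le\lambda_0$ and $\lambda'=\max(2\sqrt\lambda-1,0)$. At each coordinate, toss two coins $a,b\sim\mathrm{Bern}(\sqrt\lambda)$, coupled so that $\Pr(a=b=1)=\lambda'$. Use them as follows:

- If $a=1$, set $\Theta_i^*=\Theta_i$. Otherwise draw $\Theta_i^*\sim\mathrm{Bern}(\alpha)$ afresh.
- If $b=1$, draw the $i$th symbol of $Z$ from $\Gamma^*(\cdot|X_i,\Theta_i^*)$. Otherwise draw it from $P(\cdot|X_i)$.

Also draw $Z'_1,\dots,Z'_k$ independently from $\Gamma^n_{\sqrt\lambda}(\cdot|X,\Theta^*)$.

Given $(W,\mathcal B)$, the point $Z$ has law $\Gamma^n_{\lambda'}(\cdot|X,\Theta)$, and each $Z'_j$ has law $\Gamma_\lambda^n(\cdot|X,\Theta)$. On the other hand, $\Theta^*$ is independent of the coins. So $Z,Z_1',\dots,Z_k'$ are i.i.d. given $(W,X,\Theta^*)$. Finally, all the new variables are independent of $W$ given $\mathcal B$. Hence

$$ne_{\lambda'}(m)=H\big(h(W,Z)\mid Z,\mathcal B,\Theta^*,Z'^k\big)\le kn\,e_\lambda(m)+\frac{n\rho}{k+1}.$$

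If $e_\lambda(m)\to0$ uniformly in $n$, $P_{XW}$ and $h$, then the same holds for $e_{\lambda'}(m)$, because $k$ is arbitrary. The map $\lambda\mapsto\lambda'$ either reaches $0$ or lowers $\lambda$ by $(1-\sqrt\lambda)^2\ge(1-\sqrt{\lambda_0})^2$. Finitely many steps therefore reach $\lambda=0$. ∎

We use the following case of [14, Theorem 1.3].

*Entropic polynomial Freiman–Ruzsa theorem:* Let $V,V'$ be i.i.d. in a finite abelian group whose exponent divides $m$. There is a subgroup $\mathcal C$ such that, with $U_{\mathcal C}$ uniform on $\mathcal C$ and independent of $V$,

$$H(V+U_{\mathcal C})-\tfrac12H(V)-\tfrac12\log|\mathcal C|\le c\,m^3\big[H(V+V')-H(V)\big].\tag{5}$$

The constant $c$ is absolute.

*Lemma 6 (extracting a subgroup):* Let $Q$, $U$ and the pair $(F,Y)$ be independent, with $Q,U,F\in G^n$. Suppose that

$$H(Q+U)-H(Q)\le n\gamma,\qquad H(F|F+Q,Y)\le n\gamma.$$

Then some $\mathcal C\le G^n$ satisfies

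$$\log|\mathcal C|\ge H(U)-n\kappa(\gamma),\qquad H(F|F+\mathcal C,Y)\le n\kappa(\gamma),$$

where $\kappa$ depends only on $G$ and $\kappa(\gamma)\to0$ as $\gamma\to0$.

*Proof:* Fix an integer $k\ge1$. For $i=0,\dots,k$, consider the sum of $2^i$ independent copies of $U$. The entropies of these sums increase with $i$ and are at most $n\log|G|$. So one of the sums, $V$, satisfies $H(V+V')-H(V)\le n\log|G|/k$.

Take $\mathcal C$ from (5), and let $d\le c_Gn/k$ be the left side of (5). Since $H(V+U_{\mathcal C})\ge\max\{H(V),\log|\mathcal C|\}$, we have

$$\log|\mathcal C|\ge H(V)-2d\ge H(U)-2d,\qquad H(V+U_{\mathcal C})-H(V)\le2d.$$

Let $Q^+=Q+V+U_{\mathcal C}$, with independent summands that are also independent of $(F,Y)$. Independent variables satisfy $H(A+B+C)-H(A+B)\le H(B+C)-H(B)$ [17]. Repeated use of this inequality gives $H(Q^+)\le H(Q)+2^kn\gamma+2d$. Therefore

$$\begin{aligned}H(F|F+\mathcal C,Y)&\le H(F|F+Q^+,Y)\\&=H(F|Y)+H(Q^+)-H(F+Q^+|Y)\\&\le H(F|Y)+H(Q)-H(F+Q|Y)+2^kn\gamma+2d\\&=H(F|F+Q,Y)+2^kn\gamma+2d.\end{aligned}$$

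Let $k\to\infty$ slowly as $\gamma\to0$. ∎

## APPENDIX D
## PROOF OF CONVERSE FOR THEOREM 1

In this appendix $X,Y,Z,F$ denote whole blocks. Write $W=W_1$, $g=\log|G|$ and $\rho=R_1+1$. Let $\pi$ be the law of $(K,X,W)$. We use (1) and (3).

The proof repeatedly changes the key and the ciphertext, and records the total change of the plaintext. Step 2 shows that the helper's output depends on that history only through one sum. Steps 3 to 5 then produce the hypotheses of Lemma 6. All parameters are fixed before $n\to\infty$, and the $o(n)$ terms may depend on them.

### Step 1: A walk on keys and ciphertexts

Choose $\alpha\in(0,1)$ with $P(z|x)>\alpha/|G|$ for all $x,z$. Put

$$\Gamma(z|x,1)=\frac1{|G|},\qquad \Gamma(z|x,0)=\frac{P(z|x)-\alpha/|G|}{1-\alpha}.$$

Fix a length $T$ and batch sizes $m_0\ge m_1\ge\dots\ge m_T=1$. Let $(K_0,X_0,W_0)\sim\pi$ and $\Theta_0,\dots,\Theta_T\sim\mathrm{Bern}(\alpha)^n$ be independent. Regard each $\Theta_t$ as a set of coordinates, and put $J_t=\Theta_{t-1}\cap\Theta_t$.

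A *query* is a point $z\in G^n$. Its *label* is $h(W,z)$, where $W$ is the current ciphertext. Batch $0$ consists of $m_0$ independent queries from $\Gamma^n(\cdot|X_0,\Theta_0)$. We pass from time $t-1$ to time $t$ as follows.

1. Draw batch $t$, consisting of $m_t$ independent queries from $\Gamma^n(\cdot|X_{t-1},\Theta_t)$. Batches $t-1$ and $t$ are now the *live* batches.
2. Draw $(K_t,X'_t)$ from $\pi$, conditioned on $W=W_{t-1}$ and on $X=X_{t-1}$ outside $J_t$.
3. Draw $(X_t,W_t)$ from $\pi$, conditioned on $K=K_t$, on $X=X_{t-1}$ outside $J_t$, and on
$$h(W,z+X'_t-X)=h(W_{t-1},z)\quad\text{for every live query }z.\tag{6}$$
Then move each live query $z$ to $z+X'_t-X_t$.

Define the offset by $B_0=0$ and $B_t=B_{t-1}+X_t-X'_t$. While a query is live, neither its label nor its *absolute location* $z+B_t$ changes. The walk has three properties.

**(P1) Exact marginals.** Condition on all the $\Theta_s$. At every stage, the current triple $(K,X,W)$ has law $\pi$. Given that triple, the live queries are independent, and those of batch $s$ have law $\Gamma^n(\cdot|X,\Theta_s)$.

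Indeed, live queries are uniform on $J_t$ whatever the value of $X$ there. So operation 2 preserves this joint law. For the same reason, the sums $z+X'_t$ are independent of $(X'_t,W_{t-1})$, given $K_t$ and the plaintext outside $J_t$. Operation 3 therefore replaces $(X'_t,W_{t-1})$ by a conditionally independent copy, given $K_t$, the plaintext outside $J_t$, these sums and the labels. This also preserves the law.

Averaging over the $\Theta_s$ shows that the current triple and any one live query have the law of $(K,X,W,Z)$ in the code.

**(P2) Comparison with the free walk.** Define the *free walk* by omitting condition (6). If a conditional independence holds in the free walk, then the corresponding conditional mutual information is $o(n)$ in the true walk.

To prove this, we bound the divergence of the true walk from the free walk. The contribution of operation 3 is the mean of $-\log$ of the conditional probability of (6). By (P1), this is the entropy of the live labels, given the $\Theta_s$, the key $K_t$, the plaintext outside $J_t$ and the sums $z+X'_t$. It is at most $(m_{t-1}+m_t)H(h(W,Z)|K,F)$, which is $o(n)$ by (3). So the total divergence is $o(n)$.

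Now suppose that $\xi-\zeta-\xi'$ holds in the free walk. In the true walk, $I(\xi;\xi'|\zeta)$ is at most the conditional divergence of $P_{\xi|\zeta,\xi'}$ from the free law of $\xi$ given $\zeta$. This is at most the total divergence.

In the free walk, the variables $(\Theta_s,K_s,X'_s,X_s,W_s)_s$ evolve without reference to the queries. Given all these variables, the queries are independent with the laws from which they were drawn.

**(P3) Comparison with an i.i.d. path.** The *ideal law* of the path $(\Theta_s,X'_s,X_s)_s$ treats the coordinates independently. It takes $X_0\sim P_X^n$, and on $J_s$ it draws $X'_s$ and $X_s$ afresh from $P_X$. Given $W_0$, the true path has average divergence $o(n)$ from the ideal law. This remains true if we adjoin the initial value of one query. It also holds for the continuation of the path after any time $t$, given the state at that time.

To see this, use the chain rule. Condition each term on the entire past, which can only increase it. The variable $X_0$ contributes $I(X;W)$. Each $X'_s$ contributes at most $I(X;W)$, by (P1). Each $X_s$ contributes at most the divergence computed in (P2), because $K$ and $X$ are independent under $\pi$. A newly drawn query contributes nothing. All these terms are $o(n)$.

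### Step 2: A label depends only on its absolute location

Put $A=(W_0,X_0)$. For $2\le t\le T$, let $L$ be the label and $N$ the absolute location of the first query of batch $t$. We claim that, for every $T$ and $\epsilon>0$, the batch sizes can be chosen so that

$$H(L|A,N)\le n\epsilon+o(n)\qquad\text{for all }2\le t\le T.\tag{7}$$

Let

$$S=\big((\Theta_s)_{0\le s\le t},\,X_0,\,(X_s,B_s)_{1\le s\le t},\,N\big).$$

Let $\mu$ be the ideal law of one coordinate of $S$. Its support is described by a single condition: $(x_s,b_s)=(x_{s-1},b_{s-1})$ whenever $\theta_{s-1}\theta_s=0$. Define three views, with congruences taken modulo 2:

- $\phi_0S=(X_0,N)$.
- $\phi_1S$ consists of $\phi_0S$, the $\Theta_s$ with $s<t$ and $s\equiv t$, and the $(X_s,B_s)$ with $s\not\equiv t$.
- $\phi_2S$ consists of $\phi_0S$, the $\Theta_s$ with $s\not\equiv t$, and the $(X_s,B_s)$ with $s\equiv t$.

These views satisfy the hypothesis of Lemma 4. Two moves raise every $\theta_s$ to $1$. Two further moves then change all the $(x_s,b_s)$ with $s\ge1$ at will.

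Let $\mathbf L_s$ denote the labels of batch $s$, and put $\beta=\sum_{s<T}m_{s+1}\varepsilon(m_s)$, with $\varepsilon$ from Lemma 5. By choosing $m_{T-1},\dots,m_0$ in this order, we can make $\beta$ arbitrarily small.

At time $s+1$, batch $s$ still has its labels, and batch $s+2$ is drawn. By (P1), the variables $W_{s+1}$, $X_{s+1}$, $\Theta_s$, batch $s$ and any one query of batch $s+2$ have the joint law of Lemma 5. Hence

$$H\big(\mathbf L_{s+2}\mid\mathbf L_s,X_{s+1},\Theta_s,\text{ both batches at time }s+1\big)\le n\,m_{s+2}\,\varepsilon(m_s).\tag{8}$$

The same bound holds for a single query of batch $s+2$. Likewise, Lemma 5 applies at time $t$ to batch $t-1$ and the query $N-B_t$.

Let $\mathbf Z_1$ be the initial values of the batches $s<t$ with $s\equiv t$. Let $\mathbf Z_2$ be those of the batches $s<t$ with $s\not\equiv t$. Batches $0$ and $1$ are drawn at time $0$, so their labels are determined by $W_0$ and their initial values.

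For $j=1$, chain (8) through the batches $s\equiv t$, ending at the query $N-B_{t-1}$ at time $t-1$. For $j=2$, chain (8) through the other batches up to batch $t-1$, and then pass to the query $N-B_t$ at time $t$. In each case, all the plaintexts, sets and query positions used are functions of $(\phi_jS,\mathbf Z_j)$. Thus

$$H(L|W_0,\phi_jS,\mathbf Z_j)\le n\beta,\qquad j=1,2.$$

In the free walk, define $L=h(W_{t-1},N-B_{t-1})$. There the law of $\mathbf Z_j$ given $(W_0,L,S)$ is a product of kernels $\Gamma^n$ whose arguments belong to $\phi_jS$. By (P2), we can remove $\mathbf Z_j$ at a cost of $o(n)$:

$$H(L|W_0,\phi_jS)\le n\beta+o(n),\qquad j=1,2.$$

Apply Lemma 4 with $\xi=L$, $\zeta=W_0$ and accuracy $\epsilon/2$, and use (P3). This gives

$$H(L|A,N)=I(L;S|W_0,\phi_0S)+H(L|W_0,S)\le n\epsilon/2+(2c+1)n\beta+o(n).$$

The constant $c$ does not depend on the batch sizes. Taking $\beta$ small proves (7).

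### Step 3: Choice of the parameters and of a time

Fix $\epsilon>0$. Under the ideal law, one coordinate of $(\Theta_t,X_t,B_t)$ is an irreducible aperiodic Markov chain. Its stationary law is $\mathrm{Bern}(\alpha)\times P_X\times\mathrm{Unif}(G)$.

Choose $\tau$ so large that the following holds. Given the values of $(\theta,x)$ at both ends, the increment of the offset over $\tau$ steps takes each value with probability at most $2^{-(g-\epsilon)}$.

Let $c_1\ge1$ be the constant that Lemma 4 will give in Step 4 for accuracy $\epsilon$. It depends only on $\epsilon$, $\alpha$ and $P_X$. Put

$$\gamma=\epsilon/c_1,\qquad T=1+(\tau+2)\lceil(\rho+2g)/\gamma\rceil.$$

Then choose the batch sizes so that (7) holds.

For $t\ge1$, define

$$M_t=(K_t,X_t,\Theta_t),\qquad M'_t=(W_t,X_t,\Theta_t),$$

$$a_t=H(A,B_t|M_t),\qquad a'_t=H(A,B_t|M'_t).$$

In the free walk, $W_t$ is independent of $(A,B_t)$ given $M_t$. Also, $(M_{t+1},X'_{t+1})$ is independent of $(A,B_t)$ given $M'_t$. By (P2),

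$$a'_t\ge a_t-o(n)$$

and

$$H(A,B_{t+1}|M_{t+1},\Theta_t)\ge H(A,B_t|M'_t,M_{t+1},X'_{t+1})\ge a'_t-o(n).$$

The second inequality can be written as

$$a'_t+I(A,B_{t+1};\Theta_t|M_{t+1})\le a_{t+1}+o(n).$$

So the sequence $a_1,a_1',a_2,\dots$ is nondecreasing up to $o(n)$, and it lies in $[0,n(\rho+2g)]$.

By the choice of $T$, there is $t\ge2$ with $t+\tau+1\le T$ and $a_{t+\tau+1}-a_{t-1}\le n\gamma$. Fix this $t$ and put $r=t+\tau$. Then

$$I(A,B_t;\Theta_{t-1}|M_t)\le n\gamma+o(n).\tag{9}$$

Let $M$ be either $M_r$ or $M'_r$. We have $H(A,B_r|M)\le a_t+n\gamma+o(n)$. The chain $A-M_t-M$ holds in the free walk, so $H(A|M)\ge H(A|M_t)-o(n)$. Subtracting gives

$$H(B_r|A,M)\le H(B_t|A,M_t)+n\gamma+o(n).\tag{10}$$

### Step 4: The sum can be decoded from a random shift of it

Put $Q=B_t-X_t=B_{t-1}-X'_t$. We apply Lemma 4 with

$$\xi=(A,Q),\qquad\zeta=K_t,\qquad S=(\Theta_{t-1},\Theta_t,X_t).$$

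By (P1), this $S$ is exactly i.i.d. given $K_t$. Let $\phi_0$ be constant and let $\phi_1S=(\Theta_t,X_t)$. Let $\phi_2S$ consist of $\Theta_{t-1}$, $J_t$ and the part of $X_t$ outside $J_t$. On one coordinate, the moves

$$(\theta,\theta',x)\to(0,\theta',x)\to(0,1,x)\to(1,1,x)\to(1,1,x^*)$$

preserve $\phi_1$ and $\phi_2$ alternately. So the hypothesis of Lemma 4 holds.

The term for $\phi_1$ is bounded by (9). The term for $\phi_2$ is $o(n)$ by (P2). Indeed, in the free walk $(A,Q,K_t)$ depends on $\Theta_t$ only through $J_t$, and $X_t$ is drawn afresh on $J_t$. Thus

$$I(A,Q;\Theta_t,X_t|K_t)\le2n\epsilon+o(n).\tag{11}$$

Let $Z=N-B_t$ be the value at time $t$ of the query from Step 2. Put $F=X_t+Z$, so that $N=F+Q$. Draw $Y$ from $P^n(\cdot|X_t,Z)$. By (P1), $(K_t,X_t,W_t,Z,Y)$ has the law of the code, and $L=h(W_t,Z)$. So (1) and (7) give

$$H(F|A,K_t,F+Q,Y)\le n\epsilon+o(n).\tag{12}$$

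The query was moved only on $J_t\subseteq\Theta_t$, where it is uniform. In the free walk, therefore, $Z$ has law $\Gamma^n(\cdot|X_t,\Theta_t)$ given $(A,Q,M_t)$. By (P2), $I(Z,Y;A,Q|M_t)=o(n)$. Since $(F,Y)$ is independent of $K_t$, inequality (11) gives

$$I(F,Y;A,K_t,Q)\le2n\epsilon+o(n).$$

By Lemma 3, we can couple $(F,Y)$ with a pair $(\tilde F,\tilde Y)\sim P_{FY}^n$ that is independent of $(A,K_t,Q)$. Given the list of disagreements, $(\tilde F+Q,\tilde Y)$ determines $(F+Q,Y)$, and $F$ determines $\tilde F$. Hence (12) implies

$$H(\tilde F|A,K_t,\tilde F+Q,\tilde Y)\le n\epsilon_1\tag{13}$$

for large $n$. Here $\epsilon_1=\epsilon_1(\epsilon)\ge2\epsilon$ tends to $0$ with $\epsilon$.

The left side of (13) is determined by the laws of $(A,K_t,Q)$ and $(\tilde F,\tilde Y)$. From now on we may take $(\tilde F,\tilde Y)$ to be independent of the whole walk.

### Step 5: The shift is nearly invariant under a large set of translations

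Let $\Omega$ consist of $(K_t,X_t,W_t,\Theta_t)$ and the values of batch $t$ at time $t$. In the true walk, the continuation after time $t$ is exactly independent of $(A,Q)$ given $\Omega$.

Put $U=B_r-B_t$. Choose $M=M_r$ if $R_K\le R_1$, and $M=M'_r$ otherwise. Let $C=(A,\Omega,M)$. Then $Q$ and $U$ are independent given $C$.

In the free walk, $\Omega$ is independent of $(A,B_t)$ given $M_t$. So (P2) gives

$$H(Q|C)=H(B_t|A,\Omega)\ge H(B_t|A,M_t)-o(n).$$

Also $H(Q+U|C)=H(B_r|C)\le H(B_r|A,M)$. Together with (10), this shows that for large $n$,

$$H(Q+U|C)-H(Q|C)\le n\epsilon_1.\tag{14}$$

By (P3) and the choice of $\tau$,

$$H(U|\Omega,X_r,\Theta_r)\ge n(g-\epsilon)-o(n).$$

The remaining component of $M$ is $K_r$ or $W_r$. Its entropy is at most $nR+o(n)$, where $R=\min\{R_1,R_K\}$. Thus, for large $n$,

$$H(U|C)=H(U|\Omega,M)\ge n(g-R-\epsilon_1).\tag{15}$$

### Step 6: Conclusion

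Inequality (13) remains true when we condition on all of $C$. For each value of $C$, the conditional versions of the left sides of (13) and (14) are nonnegative. By Markov's inequality, both are at most $n\sqrt{\epsilon_1}$ outside a set of probability at most $2\sqrt{\epsilon_1}$.

Since the entropy of $U$ never exceeds $ng$, inequality (15) shows that some value $c$ outside this set has

$$H(U|C=c)\ge n\big(g-R-\epsilon_1-2g\sqrt{\epsilon_1}\big).$$

Apply Lemma 6 conditionally on $C=c$. We obtain a subgroup $\mathcal C\le G^n$ with

$$\log|\mathcal C|\ge n(g-R-\epsilon_2),\qquad H(\tilde F|\tilde F+\mathcal C,\tilde Y)\le n\epsilon_2,$$

where $\epsilon_2\to0$ as $\epsilon\to0$. Lemma 2(b) now gives $R\ge r_G(F|Y)-O(\epsilon_2)$. Let $\epsilon\to0$. ∎

## APPENDIX E
## PROOF OF CONVERSE FOR THEOREM 2

By (1) and the independence of the key,

$$\begin{aligned}H(W_2|Y^n)&\ge I(W_2,K;F^n,Z^n|Y^n)\\&\ge H(F^n|Y^n)+I(W_2;Z^n|F^n,Y^n)-o(n)\\&\ge H(F^n|W_2,Y^n)+I(W_2;Z^n|Y^n)-o(n).\end{aligned}\tag{16}$$

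The left side is at most $nR_2+o(n)$. It is also at most $I(W_2;Z^n|Y^n)+H(W_1)$, because $W_2=h(W_1,Z^n)$. Moreover, (1) gives $H(F^n|W_2,Y^n)\le H(K)+o(n)$. Hence

$$n\min\{R_1,R_K\}\ge H(F^n|W_2,Y^n)-o(n).\tag{17}$$

Blindness gives

$$I(W_2;X^n,Y^n|Z^n)\le I(W_1;X^n|Z^n)=o(n).$$

By Lemma 3, we can replace $(X^n,Y^n)$ by a pair for which $W_2-Z^n-(X^n,Y^n)$ holds exactly. The joint law of the sources is unchanged. The right sides of (16) and (17) change by $o(n)$.

For the new variables, put $V_i=(W_2,X^{i-1},Z^{i-1},Y^{n\setminus i})$. Then $V_i-Z_i-(X_i,Y_i)$ is a Markov chain, and

$$H(F^n|W_2,Y^n)\ge\sum_iH(F_i|V_i,Y_i),$$

$$I(W_2;Z^n|Y^n)=I(W_2;X^n,Z^n|Y^n)=\sum_iI(V_i;Z_i|Y_i).$$

Introduce a uniform time-sharing variable. The support lemma [20] preserves $P_Z$, $H(F|V,Y)$ and $H(Z|V,Y)$ with $|\mathcal V|\le|G|+1$. The resulting region is closed, so letting $n\to\infty$ completes the proof. ∎

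## APPENDIX F
## PROOF OF CONVERSE FOR THEOREM 3

By (2), $H(W_2|K,F^n)=o(n)$. The block $Z^n$ is independent of $(K,X^n,W_1)$, and it is determined by $(X^n,F^n)$. So (1) gives

$$H(Z^n|W_1,W_2)=H(Z^n|W_1,W_2,K,X^n)=o(n).$$

Fix $m$, and run the helper on $m$ independent uniform blocks with the same $W_1$. Let $L$ be the list of its $m$ outputs. Let $B_i\in\{1,\dots,q\}^m$ collect the $i$th symbols of the $m$ blocks, and put $A_i=f_{X_i}(B_i)$ componentwise. Then $A^n$ is uniform and independent of $(K,X^n)$. We have

$$H(B^n|L)\le H(W_1)+o(n),\qquad H(A^n|L)\le H(K)+o(n),$$

$$I(X^n;B^n,L)\le I(X^n;W_1)\le n\triangle+o(n),$$

$$I(X^n;A^n,L)\le H(L|K,A^n)=o(n).$$

Put $Q_i=(L,A^{i-1},X^{i-1})$. The chain rule gives

$$\sum_iH(B_i|Q_i)\le H(B^n|L),\qquad\sum_iI(X_i;Q_i,A_i)=o(n),$$

$$H(B^n|L,X^n)=H(A^n|L,X^n)\le\sum_iH(A_i|Q_i)\le H(A^n|L).$$

After time sharing, we obtain $(Q,A,X)$ with $A$ uniform, $B=f_X^{-1}(A)$, $I(X;Q,A)=o(1)$ and

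$$H(B|Q)\le R_1+o(1),\qquad H(A|Q)\le R_K+o(1),$$

$$H(B|Q)-H(A|Q)\le\triangle+o(1).\tag{18}$$

By Pinsker's inequality, we may make $X$ exactly independent of $(Q,A)$. This changes $H(B|Q)$ by $o(1)$, since the alphabet of $B$ is fixed.

It remains to turn $A$ into a permutation. Let $\Sigma\in S_q$ rename the symbols of $A$ as $1,2,\dots$ in order of first appearance, with a fixed rule for symbols that do not appear. Let $O=\Sigma(A)$ be the resulting pattern. Then $A$ is equivalent to $(O,\Sigma)$. The pattern $O$ is also a function of $B$, and $B=(\Sigma f_X)^{-1}(O)$.

If all $q$ symbols appear in $O$, then $B$ determines $\Sigma f_X$. This fails with probability at most $q(1-1/q)^m$. Thus

$$H(A|Q)=H(O|Q)+H(\Sigma|Q,O),$$

$$H(B|Q)=H(O|Q)+H(\Sigma f_X|Q,O)-\delta_m,$$

where $0\le\delta_m\le q(1-1/q)^m\log q!$.

By (18), the pair $((Q,O),\Sigma)$ satisfies the three inequalities of Theorem 3 up to $\delta_m+o(1)$. The attainable pairs $(H(\Sigma f_X|Q),H(\Sigma|Q))$ form the convex hull of a compact planar set. This hull is compact, and three values of $Q$ suffice by Carathéodory's theorem. Let $n\to\infty$ and then $m\to\infty$. ∎
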